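# A Sharp Sparsity Threshold for Maximal Response-Based Local Identification of Random Overcomplete Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper finds the sparsity level at which the maximal response criterion (MRC) stops identifying a random $m\times p$ dictionary. The setting is noiseless, with infinitely many training signals, each having $S$ coefficients of equal magnitude with random signs and positions. The redundancy $R=p/m$ tends to infinity with $R=m^{o(1)}$, and $S\sim\alpha m/\log R$ for a constant $\alpha$. For a Gaussian dictionary with normalized columns, the threshold is $\alpha=3+2\sqrt2$. Below it, the nearest local maximum lies at distance $R^{-\kappa+o(1)}$ from the dictionary, for an explicit $\kappa>0$. Above it, no local maximum lies within any fixed distance smaller than $\sqrt2$. The threshold is about $11.66$ times the sparsity at which thresholding with the true dictionary loses almost all of the support. We also show that moving each atom by $o(1)$ can place the threshold anywhere in $(1/2,\infty)$.**

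## I. Introduction

A dictionary learning criterion identifies a dictionary locally if it has a local optimum at or near the dictionary that generated the data. Much of the theory asks how many atoms a signal may contain before this property is lost.

Most known answers are sufficient conditions. Nearly linear sparsity is reached for overcomplete dictionaries by alternating algorithms [4], [5] and by a spectral method [6]. On the negative side, [7] gives an almost necessary condition for $\ell_1$ minimization with square dictionaries, and [8] gives minimax lower bounds for finitely many noisy samples.

Our subject is the *maximal response criterion* (MRC) of Schnass [2]. For a dictionary of coherence $\mu$, she proved exact local identification for $S=\mathcal O(\mu^{-1})$ and approximate identification for $S=\mathcal O(\mu^{-2}/\log p)$. She obtained the same ranges for the associated algorithm, iterative thresholding and K signal means (ITKsM) [3]. Shakeri and Bajwa [1] state an exact identification result in the larger range, under an assumption on the average coherence. They name Gaussian dictionaries as examples and discuss equal-magnitude coefficients at sparsity of order $m/\log p$. A Gaussian dictionary has $\mu\asymp\sqrt{\log p/m}$, however, so for it the hypotheses of [1]–[3] cover only $S=\mathcal O(m/\log^2p)$. All three analyses need thresholding to find the support of most signals.

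We determine the actual limit, with its constant, for Gaussian dictionaries and equal-magnitude coefficients. We work in the noiseless infinite-sample setting, with $p/m\to\infty$ and $p/m=m^{o(1)}$. On the scale $m/\log(p/m)$, the transition occurs at

$$S=(3+2\sqrt2)\,\frac{m}{\log(p/m)}.$$

Below this level we prove upper and lower bounds on the bias of the MRC with matching exponents. Above it we exclude every local maximum whose atoms all remain correlated with the true ones. Identification persists well after support recovery has failed, and what ends it is the deviation of the dictionary from a tight frame. To exhibit this, we treat a family of dictionaries in which that deviation is a parameter.

That lack of tightness can bias a criterion was observed for K-SVD in [9], and it motivated the MRC in [2]. Our proofs use the semicircle law [10], a Gaussian interpolation familiar from Stein's method [12], and tail calculations of the kind used for marginal regression [13].

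*Notational Convention:* Matrices and vectors are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $x_+=\max(x,0)$. The distance between dictionaries is $d(\mathbf D,\mathbf\Psi)=\max_i\|\mathbf d_i-\boldsymbol\psi_i\|$. The standard normal density and upper tail are $\varphi$ and $Q$. Limits are taken as $m\to\infty$, and inequalities are asserted for large $m$. Constants $c,C$ may depend on the fixed parameters $\alpha,\gamma,\eta$. All estimates are uniform in the atom index and in the candidate dictionary. A quantity is *negligible*, written $\mathrm{negl}$, if it is $\mathcal O(m^{-c})$ for some $c>0$, and $\approx$ means equality up to a negligible term.

## II. System Model

We use the noiseless model of [1], [2] with $S$ coefficients of magnitude $1/\sqrt S$. After multiplication by $\sqrt m$, which does not move the maximizers, a signal is

$$\mathbf y=a\sum_{j\in[p]}\xi_j\mathbf d_j,\qquad a=\sqrt{m/S}.\tag{1}$$

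Here $\boldsymbol\xi$ is uniform among the vectors in $\{0,\pm1\}^p$ with exactly $S$ nonzero entries. The asymptotic MRC maximizes

$$F(\mathbf\Psi)=\mathbb E_{\mathbf y}\max_{|\mathcal I|=S}\|\mathbf\Psi_{\mathcal I}^T\mathbf y\|_1\tag{2}$$

over $m\times p$ matrices with unit-norm columns. As in [2], no rank constraint is imposed.

Given $\mathbf\Psi$, let $r_i=\langle\boldsymbol\psi_i,\mathbf y\rangle$, and let $T$ be the $S$-th largest $|r_i|$. Put $z_i=\operatorname{sign}(r_i)$ for the $S$ largest responses, with ties broken arbitrarily, and $z_i=0$ otherwise. With $\mathbf g_i=\mathbb E[z_i\mathbf y]$, we have

$$F(\mathbf\Psi')\ge\sum_i\langle\mathbf g_i,\boldsymbol\psi_i'\rangle\quad\text{for all }\mathbf\Psi',\text{ with equality at }\mathbf\Psi'=\mathbf\Psi.\tag{3}$$

The infinite-sample ITKsM step replaces $\boldsymbol\psi_i$ by $\mathbf g_i/\|\mathbf g_i\|$. We call $\mathbf\Psi$ a *fixed point* if, for some way of breaking ties, $\mathbf g_i=\lambda_i\boldsymbol\psi_i$ for all $i$. By (3), every local maximum of $F$ is a fixed point. The number $\lambda_i=\mathbb E|z_ir_i|\ge0$ is the contribution of atom $i$ to the objective, and $\sum_i\lambda_i=F(\mathbf\Psi)$.

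Write $R=p/m$, $L=\log R$ and $\rho=S/p$. We assume that

$$R\to\infty,\qquad L=o(\log m),\qquad SL/m\to\alpha\in(0,\infty).\tag{4}$$

Then $a^2\sim L/\alpha$, $a^2\rho=1/R$ and $\rho=R^{-1+o(1)}$. A negligible quantity stays negligible when multiplied by a fixed power of $R$.

To define the dictionary, let $\mathbf G\in\mathbb R^{m\times p}$ have independent $\mathcal N(0,1/m)$ entries. Set $\mathbf\Sigma_0=\mathbf{GG}^T/R$ and $\mathbf W_0=\sqrt R(\mathbf\Sigma_0-\mathbf I)$. Fix $\gamma\in(0,1)$, put $\omega=R^{-\gamma}$, and obtain $\mathbf D$ by normalizing the columns of

$$\mathbf G_\gamma=(\mathbf I+\omega\mathbf W_0)^{1/2}\,\mathbf\Sigma_0^{-1/2}\,\mathbf G.\tag{5}$$

This is well defined with probability tending to one. The parameter $\omega$ measures the deviation from tightness. For $\gamma=1/2$ we have $\mathbf G_\gamma=\mathbf G$, so $\mathbf D$ is the Gaussian dictionary.

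## III. The Asymptotic Identifiability Threshold

Define

$$\ell=\begin{cases}\dfrac{(1-2\alpha)^2}{8\alpha},&\alpha\le\frac12,\\[2mm]-\Big(1-\dfrac1{\sqrt{2\alpha}}\Big)^2,&\alpha>\frac12,\end{cases}\qquad\kappa=\gamma+\ell,\qquad\alpha_*=\frac1{2(1-\sqrt\gamma)^2}.\tag{6}$$

Then $\ell>-1$, and $\kappa$ has the sign of $\alpha_*-\alpha$. For $\gamma=1/2$, $\alpha_*=3+2\sqrt2$.

**Theorem 1.** *Fix $\gamma,\eta\in(0,1)$, assume (4), and let the signals and the dictionary follow (1) and (5). The following hold with probability tending to one over $\mathbf D$.*

*(a) If $\alpha<\alpha_*$, then $F$ has a local maximum $\mathbf\Psi$ with $d(\mathbf D,\mathbf\Psi)\le R^{-\kappa+\eta}$.*

*(b) If $\alpha<\alpha_*$, then every fixed point satisfies $d(\mathbf D,\mathbf\Psi)\ge R^{-\kappa-\eta}$.*

*(c) If $\alpha>\alpha_*$, then every fixed point satisfies*

$$\sum_{i:\,|\langle\boldsymbol\psi_i,\mathbf d_i\rangle|\ge\eta}\lambda_i\le R^{-|\kappa|/2}F(\mathbf\Psi).\tag{7}$$

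*In particular, $F$ has no local maximum within distance $\sqrt{2-2\eta}$ of $\mathbf D$.*

*Outline of Proof:* The vector $\mathbf g_i$ behaves like the sum of two terms. One points toward $\mathbf d_i$ and comes from signals that contain this atom. The other is proportional to $\mathbf{DD}^T\boldsymbol\psi_i$ and pulls the atom toward the leading eigenvectors of $\mathbf{DD}^T$. Their weights have ratio $R^{\ell+o(1)}$. Only a fraction of order $R^{-\gamma}$ of the second term changes the direction of the atom, so the sign of $\ell+\gamma$ decides which term dominates. For (a), we construct a compact set that the ITKsM step maps into its interior. For (b) and (c), the candidate $\mathbf\Psi$ may be highly coherent and $T$ need not concentrate. We therefore test the fixed-point equations against polynomials in $\mathbf{DD}^T$ applied to the true atoms, using an estimate that holds for all thresholds at once.

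The proof rests on four lemmas, which are proved in the appendix. Let $\mathbf\Sigma=\mathbb E\,\mathbf{yy}^T=\mathbf{DD}^T/R$ and $\mathbf W=(\mathbf\Sigma-\mathbf I)/\omega$.

**Lemma 1.** *On events of probability tending to one, $\|\mathbf W\|\le3$ and*

$$\big|\langle\mathbf d_i,\mathbf W^k\mathbf d_j\rangle-\mathsf m_k\mathbb 1\{i=j\}\big|\le4^km^{-1/3}\quad\text{for all }i,j\in[p],\ k\ge0.\tag{8}$$

*For each fixed $k$, the number $\mathsf m_k$ converges, uniformly on these events, to the $k$-th moment of the semicircle law on $[-2,2]$.*

From now on $\mathbf D$ is fixed in this event. Let $\mathbf y^{(i)}=\mathbf y-a\xi_i\mathbf d_i$. Its covariance is

$$\mathbf\Sigma_i=\mathbf I+\omega\mathbf W-R^{-1}\mathbf d_i\mathbf d_i^T=\mathbf I+\mathcal O(\omega).$$

Write $\langle\mathbf u,\mathbf v\rangle_i=\mathbf u^T\mathbf\Sigma_i\mathbf v$, with norm $\|\cdot\|_i$.

Call a vector *$i$-regular* if it equals $\sum_{k\ge0}c_k\mathbf W^k\mathbf d_i$ with $|c_k|\le C5^{-k}$. If each $\mathbf v_i$ is $i$-regular, then $\|\mathbf v_i\|=\mathcal O(1)$, and Lemma 1 and Minkowski's inequality give

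$$\max_{j\ne i}|\langle\mathbf v_i,\mathbf d_j\rangle|=\mathcal O(m^{-1/3}),\qquad\sum_i\langle\mathbf v_i,\mathbf f\rangle^2\le CR\|\mathbf f\|^2\quad\text{for all }\mathbf f.\tag{9}$$

Khintchine's inequality, applied conditionally on the support, gives for every $\mathbf v$ and fixed $q$

$$\|\langle\mathbf v,\mathbf y\rangle\|_{L^q},\ \|\langle\mathbf v,\mathbf y^{(i)}\rangle\|_{L^q}\le C_q\,a\|\mathbf D^T\mathbf v\|\le C_qR\|\mathbf v\|.\tag{10}$$

Let $\boldsymbol\psi_i$ be a unit vector with $\theta_i=\langle\boldsymbol\psi_i,\mathbf d_i\rangle\ge0$. A *regular splitting* is a decomposition $\boldsymbol\psi_i=\mathbf u_i+\mathbf w_i$ in which $\mathbf u_i$ is $i$-regular, $\langle\mathbf u_i,\mathbf w_i\rangle_i=0$, and $\sigma_i:=\|\mathbf u_i\|_i\ge c$. For such a splitting, put

$$b_i=a\theta_i/\sigma_i,\qquad M_i=\langle\mathbf w_i,\mathbf y^{(i)}\rangle,\qquad s_i(t)=(t-M_i)/\sigma_i.$$

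Finally, let $Z$ be a standard normal variable independent of $\xi_1$. For $b\ge0$, define

$$\begin{aligned}N_b(s)&=\mathbb P\{b\xi_1+Z>s\}=(1-\rho)Q(s)+\tfrac\rho2[Q(s-b)+Q(s+b)],\\A_b(s)&=\mathbb E[\xi_1\mathbb 1\{b\xi_1+Z>s\}]=\tfrac\rho2[Q(s-b)-Q(s+b)],\\B_b(s)&=\mathbb E[Z\mathbb 1\{b\xi_1+Z>s\}]=(1-\rho)\varphi(s)+\tfrac\rho2[\varphi(s-b)+\varphi(s+b)].\end{aligned}\tag{11}$$

The functions $A_b$ and $B_b=-N_b'$ are even and nonnegative. All three have uniformly bounded second derivatives.

**Lemma 2.** *Let $\mathcal J\subseteq[p]$. For $i\in\mathcal J$, let $\boldsymbol\psi_i$ have a regular splitting, and let $\mathbf v_i$ be $i$-regular with $\langle\mathbf v_i,\mathbf w_i\rangle_i=0$. Then*

$$\mathbb E\sup_{t\in\mathbb R}\Big|\frac1p\sum_{i\in\mathcal J}\big[\mathbb 1\{r_i>t\}-N_{b_i}(s_i(t))\big]\Big|\approx0,\tag{12}$$

$$\mathbb E\sup_{t\in\mathbb R}\Big|\frac1p\sum_{i\in\mathcal J}\Big[\langle\mathbf v_i,\mathbf y\rangle\mathbb 1\{r_i>t\}-a\langle\mathbf v_i,\mathbf d_i\rangle A_{b_i}(s_i(t))-\frac{\langle\mathbf v_i,\boldsymbol\psi_i\rangle_i}{\sigma_i}B_{b_i}(s_i(t))\Big]\Big|\approx0.\tag{13}$$

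**Lemma 3.** *If $\boldsymbol\psi_i$ has a regular splitting, then uniformly in deterministic $t$ and in $x\in\{0,\pm1\}$,*

$$\mathbb P\{r_i>t\mid\xi_i=x\}\approx\mathbb E\,Q(s_i(t)-b_ix),\tag{14}$$

$$\Big\|\mathbb E[\mathbf y\mathbb 1\{r_i>t\}]-aA_{b_i}(t/\sigma_i)\mathbf d_i-\frac{B_{b_i}(t/\sigma_i)}{\sigma_i}\mathbf\Sigma_i\boldsymbol\psi_i\Big\|\le CR^3\|\mathbf w_i\|^2+\mathrm{negl}.\tag{15}$$

**Lemma 4.** *Let $x_*=\sqrt\alpha+1/(2\sqrt\alpha)$ if $\alpha\le1/2$, and $x_*=\sqrt2$ otherwise.*

*(i) Let $b\sim a$ and $s\sim x\sqrt L$ with $x>0$ fixed. If $x\ne x_*$, then $2N_b(s)-\rho$ has the sign of $x_*-x$. If $x=x_*$, then $B_b(s)=R^{-x_*^2/2+o(1)}$ and $A_b(s)/B_b(s)=R^{\ell+o(1)}$.*

*(ii) Uniformly in $s\in\mathbb R$ and $0\le b\le(1+o(1))a$,*

$$A_b(s)\le R^{\ell+o(1)}\big(B_b(s)+\rho\mathbb 1\{\alpha>1/2\}\big).\tag{16}$$

*Proof of Theorem 1(a).* We may assume $\eta<\kappa$. Set $\varepsilon=R^{-\kappa+\eta/2}$ and $\zeta=\exp(-\sqrt{L\log m})$. By (4), $\zeta$ is smaller than every fixed power of $1/R$, while negligible terms are smaller than every fixed power of $\zeta$.

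Let $\mathcal K$ be the compact set of dictionaries whose atoms have the form

$$\boldsymbol\psi_i=\frac{\mathbf h_i+\mathbf e_i}{\|\mathbf h_i+\mathbf e_i\|},\quad\mathbf h_i=\sum_{k\ge0}c_{ik}\mathbf W^k\mathbf d_i,\quad c_{i0}=1,\quad0\le c_{ik}\le\varepsilon^k,\quad\|\mathbf e_i\|\le\zeta.\tag{17}$$

It contains $\mathbf D$, and its members lie within distance $8\varepsilon\le R^{-\kappa+\eta}$ of $\mathbf D$. Fix $\mathbf\Psi\in\mathcal K$. Projecting $\boldsymbol\psi_i$ onto the line through $\mathbf h_i$ in the inner product $\langle\cdot,\cdot\rangle_i$ gives a regular splitting with $\|\mathbf w_i\|\le2\zeta$, $\sigma_i\to1$ and $b_i\sim a$.

We first locate $T$. For $s\ge0$, let

$$n(s)=\frac1p\#\{i:|r_i|>s\},\qquad\bar n(s)=\frac2p\sum_iN_{b_i}(s/\sigma_i).$$

Define $t$ by $\bar n(t)=\rho$. Lemma 4(i) gives $t\sim x_*\sqrt L$, and $-\bar n'\ge R^{-C}$ on $[t-1,t+1]$.

Apply (12) to $\mathbf y$ and to $-\mathbf y$, and add the results. The terms linear in $M_i$ cancel, so

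$$\sup_{s\ge0}|n(s)-\bar n(s)|\le\Delta+\frac Cp\sum_iM_i^2,\qquad\text{where }\Delta\ge0,\ \mathbb E\Delta\approx0.$$

By (10), the last term has $L^9$ norm at most $CR^2\zeta^2$. By Markov's inequality, the supremum exceeds $\zeta^{7/4}$ with probability at most $\zeta^2$. Outside that event, $n(t+\zeta^{3/2})<\rho<n(t-\zeta^{3/2})$. Therefore

$$\mathbb P\{|T-t|>\zeta^{3/2}\}\le\zeta^2.\tag{18}$$

By (14), $|r_i|$ lies within $\zeta^{3/2}$ of $t$ with probability $\mathcal O(\zeta^{3/2})$. Hence $z_i$ differs from $\operatorname{sign}(r_i)\mathbb 1\{|r_i|>t\}$ with probability $\mathcal O(\zeta^{3/2})$. Hölder's inequality with (10) for $q=6$, the symmetry of $\mathbf y$, and (15) now give

$$\mathbf g_i=2aA_i\mathbf d_i+2\sigma_i^{-1}B_i\mathbf\Sigma_i\boldsymbol\psi_i+\mathcal O(R\zeta^{5/4}),\tag{19}$$

where $A_i=A_{b_i}(t/\sigma_i)$ and $B_i=B_{b_i}(t/\sigma_i)\ge R^{-C}$. Thus $\mathbf g_i$ is a positive multiple of

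$$(\mathbf I+\omega\mathbf W)(\mathbf h_i+\mathbf e_i)+\delta_i\mathbf d_i+\tilde{\mathbf e}_i,\qquad\|\tilde{\mathbf e}_i\|\le\zeta^{6/5}.$$

Here, by Lemma 4(i) and $\ell>-1$,

$$\delta_i=\|\mathbf h_i+\mathbf e_i\|\Big(\frac{a\sigma_iA_i}{B_i}-\frac{\theta_i}R\Big)=R^{\ell+o(1)}\ge R^{\ell-\eta/2}=\frac\omega\varepsilon.$$

After division by $1+\delta_i$, the updated atom again has the form (17), with $c'_{i0}=1$ and

$$0\le c'_{ik}=\frac{c_{ik}+\omega c_{i,k-1}}{1+\delta_i}\le\varepsilon^k\quad(k\ge1),\qquad\|\mathbf e_i'\|\le\zeta\,\frac{1+3\omega+\zeta^{1/5}}{1+\delta_i}<\zeta.$$

Because the last inequality is strict, the updated dictionary $\mathbf\Psi^+$ lies in the interior of $\mathcal K$, relative to the product of spheres.

Now let $\mathbf\Psi$ maximize $F$ on $\mathcal K$. By (3), $F(\mathbf\Psi^+)\ge\sum_i\|\mathbf g_i\|\ge F(\mathbf\Psi)$. So $\mathbf\Psi^+$ is an interior maximizer, and hence a local maximum of $F$. □

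*Proof of Theorem 1(b) and (c).* Let $\mathbf\Psi$ be a fixed point. Changing the sign of an atom preserves this property and the $\lambda_i$, so we may assume that all $\theta_i\ge0$. Put $\mathcal J=\{i:\theta_i\ge\eta\}$ and $K=\lceil6/\eta^2\rceil$.

For each $i\in\mathcal J$, suppressing that index, define

$$\mathbf f_{-1}=\mathbf 0,\qquad\mathbf f_0=\mathbf d_i,\qquad\mathbf f_{k+1}=\mathbf W\mathbf f_k-\mathbf f_{k-1}.$$

This is the recursion of the orthonormal polynomials of the semicircle law. By Lemma 1, the Gram matrix of $\mathbf f_0,\dots,\mathbf f_{K+1}$ is therefore $\mathbf I+o(1)$. In particular, bounded vectors in $\mathcal E_i=\operatorname{span}\{\mathbf f_0,\dots,\mathbf f_K\}$ are $i$-regular.

Let $\mathbf u_i$ be the projection of $\boldsymbol\psi_i$ onto $\mathcal E_i$ in $\langle\cdot,\cdot\rangle_i$. Since $\mathbf d_i\in\mathcal E_i$, we have $\theta_i-o(1)\le\sigma_i\le1+o(1)$. This is a regular splitting, and $b_i\le(1+o(1))a$.

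*The averaged fixed-point equation.* Unless $|r_i|=T$, we have $z_i=\mathbb 1\{r_i>T\}-\mathbb 1\{r_i<-T\}$. The function subtracted in (12) is continuous in $t$, so (12) bounds every jump of the empirical count. Hence $p^{-1}\mathbb E\#\{i\in\mathcal J:|r_i|=T\}\approx0$. By Cauchy–Schwarz, ties contribute negligibly to $p^{-1}\sum_{\mathcal J}\mathbb E[z_i\langle\mathbf v_i,\mathbf y\rangle]$ for bounded $\mathbf v_i$.

Using $T(-\mathbf y)=T(\mathbf y)$ and (13) at $t=T$, we obtain for all bounded $\mathbf v_i\in\mathcal E_i$

$$\frac1p\sum_{i\in\mathcal J}\lambda_i\langle\mathbf v_i,\boldsymbol\psi_i\rangle\approx\frac1p\sum_{i\in\mathcal J}\big[a\bar A_i\langle\mathbf v_i,\mathbf d_i\rangle+\bar B_i\langle\mathbf v_i,\boldsymbol\psi_i\rangle_i\big].\tag{20}$$

The weights $\bar A_i=2\,\mathbb EA_{b_i}(s_i(T))$ and $\bar B_i=2\sigma_i^{-1}\mathbb EB_{b_i}(s_i(T))$ are nonnegative.

Let $\mathsf A,\mathsf B,\Lambda$ be the sums over $\mathcal J$ of $\bar A_i/p$, $\bar B_i/p$ and $\lambda_i/p$. Lemma 4(ii) gives

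$$\mathsf A\le R^{\ell+o(1)}\big(\mathsf B+\rho\mathbb 1\{\alpha>1/2\}\big).\tag{21}$$

Taking $\mathbf v_i=\mathbf d_i$ in (20) gives

$$\eta\Lambda\le a\mathsf A+2\mathsf B+\mathrm{negl}.\tag{22}$$

Moreover, $\mathbb Er_i^2=1+o(1)$. Since $\mathbb E\xi_j^2\xi_k^2\le\rho^2$ for $j\ne k$, we have $\mathbb Er_i^4\le a^2\mathbb Er_i^2+3(\mathbb Er_i^2)^2$. Hölder's inequality yields $\mathbb E|r_i|\ge c/a$, so

$$F(\mathbf\Psi)/p\ge\frac\rho p\sum_i\mathbb E|r_i|\ge\rho R^{-o(1)}.\tag{23}$$

*Tangent test vectors.* Suppose that bounded vectors $\mathbf v_i\in\mathcal E_i$, $i\in\mathcal J$, satisfy

$$\langle\mathbf v_i,\boldsymbol\psi_i\rangle=0,\qquad\langle\mathbf v_i,\mathbf W\boldsymbol\psi_i\rangle\ge\eta^2/2,\qquad|\langle\mathbf v_i,\mathbf d_i\rangle|\le\delta\le3.$$

Then $\langle\mathbf v_i,\boldsymbol\psi_i\rangle_i\ge\omega\eta^2/2-3/R\ge\omega\eta^2/3$, because $\gamma<1$. The left side of (20) vanishes, so

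$$\mathsf B\le\delta R^{\gamma+o(1)}\mathsf A+\mathrm{negl}.\tag{24}$$

To construct such vectors, set $\pi_k=\langle\boldsymbol\psi_i,\mathbf f_k\rangle$ and $q_k=\pi_k^2-\pi_{k-1}\pi_{k+1}$. For $1\le n\le K$, let

$$\mathbf v^{[n]}=\sum_{k=0}^{n-1}(\pi_k\mathbf f_{k+1}-\pi_{k+1}\mathbf f_k)\in\mathcal E_i.$$

This vector is orthogonal to $\boldsymbol\psi_i$. Its norm is at most $3$, since $\sum_{k\le K+1}\pi_k^2\le1+o(1)$. The recursion for $\mathbf f_k$ gives the telescoping identity

$$\langle\mathbf v^{[n]},\mathbf W\boldsymbol\psi_i\rangle=\sum_{k=0}^{n-1}(q_k-q_{k+1})=\theta_i^2-q_n.$$

*Part (c).* We have $\sum_{k=1}^K|q_k|\le2\sum_{k\le K+1}\pi_k^2\le3$. So for each $i\in\mathcal J$, some $n\le K$ satisfies $|q_n|\le\eta^2/2$. With $\mathbf v_i=\mathbf v^{[n]}$, inequality (24) holds for $\delta=3$. Combining it with (21),

$$\mathsf B\le R^{\kappa+o(1)}(\mathsf B+\rho)+\mathrm{negl}.$$

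Since $\ell<\kappa<0$, it follows that $\mathsf B\le\rho R^{\kappa+o(1)}$ and $\mathsf A\le\rho R^{\ell+o(1)}$. Then (22) and (23) give $p\Lambda\le R^{\kappa+o(1)}F(\mathbf\Psi)$, which implies (7). If $d(\mathbf D,\mathbf\Psi)\le\sqrt{2-2\eta}$, the left side of (7) equals $F(\mathbf\Psi)>0$, which is impossible.

*Part (b).* Suppose that $d(\mathbf D,\mathbf\Psi)\le R^{-\kappa-\eta}$. Then $\mathcal J=[p]$, $\pi_0\to1$ and $\pi_1,\pi_2\to0$. Take $\mathbf v_i=\mathbf v^{[1]}$. We get $\langle\mathbf v_i,\mathbf W\boldsymbol\psi_i\rangle\to1$ and

$$|\langle\mathbf v_i,\mathbf d_i\rangle|=|\langle\theta_i\mathbf d_i-\boldsymbol\psi_i,\mathbf W\mathbf d_i\rangle|\le3R^{-\kappa-\eta}.$$

Thus (24) reads $\mathsf B\le R^{-\ell-\eta+o(1)}\mathsf A+\mathrm{negl}$.

By (22) and (23), $a\mathsf A+2\mathsf B\ge\rho R^{-o(1)}$. If $\alpha>1/2$, then $\ell<0$, and (21) forces $\mathsf B\ge\rho R^{-o(1)}$. For every $\alpha$, we therefore have $\mathsf A\le R^{\ell+o(1)}\mathsf B$ and $\mathsf B\ge R^{-C}$. It follows that $\mathsf B\le R^{-\eta+o(1)}\mathsf B+\mathrm{negl}$, a contradiction. □

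## IV. Discussion and Conclusion

We first compare identification with support recovery. Take $\mathbf\Psi=\mathbf D$ and $\alpha>1/2$. The derivation of (18) applies with $\mathbf w_i=\mathbf 0$. Together with (14), it shows that thresholding finds an expected fraction $R^{\ell+o(1)}\to0$ of the support. The MRC thus identifies a Gaussian dictionary throughout $1/2<\alpha<3+2\sqrt2$, although almost every atom selected by the true dictionary is wrong. Arguments that require successful thresholding cannot reach this range. The value $\alpha=1/2$ is also the large-redundancy limit of the weak threshold of basis pursuit [14].

Next, Theorem 1 shows how far the program of [1] can go for Gaussian dictionaries in the regime (4). The certified sparsity rises from order $m/\log^2p$ to any fixed fraction below one of $(3+2\sqrt2)m/\log R$, and this constant cannot be increased. Recovery on this scale is never exact, by parts (b) and (c).

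The result extends to large fixed redundancy and to small polynomial redundancy. Given $\gamma$, $\eta$ and $\alpha\ne\alpha_*$, there are $R_0,c_0>0$ such that its conclusions hold with probability at least $1-\eta$ whenever $R_0\le R\le m^{c_0}$ and $S=\lfloor\alpha m/L\rfloor$. Otherwise, counterexamples with $R_0=n$ and $c_0=1/n$ would form a sequence satisfying (4). At the upper end of this range, $\log R\asymp\log p$.

Finally, $\mathbf G_\gamma=(\mathbf I+o(1))\mathbf G$ in operator norm, so each dictionary in (5) lies within distance $o(1)$ of the Gaussian one. Their thresholds $\alpha_*$ nevertheless fill the interval $(1/2,\infty)$.

Our lower bounds concern the MRC and ITKsM, and do not restrict other learning methods. We have not treated the critical value $\alpha=\alpha_*$, large polynomial redundancy, unequal coefficients, noise, finite samples or initialization.

## Appendix

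**Lemma 5 (Gaussian comparison).** *Let $\xi_k$ be independent and centered, with $|\xi_k|\le1$. Let $\mathbf X=\sum_k\xi_k\mathbf a_k$ and $\mathbf Y=\sum_k\xi_k\mathbf b_k$ have bounded dimensions. Let $\mathbf X'$ be an independent centered Gaussian vector with the covariance of $\mathbf X$. If the derivatives of $\Phi$ up to order three are bounded by $\Gamma$, then*

$$|\mathbb E\Phi(\mathbf X,\mathbf Y)-\mathbb E\Phi(\mathbf X',\mathbf Y)|\le C\Gamma\Big(\|\mathbb E\mathbf{XY}^T\|+\max_k\|\mathbf a_k\|\sum_k\big(\|\mathbf a_k\|^2+\|\mathbf b_k\|^2\big)\Big).$$

*Proof.* This is a standard interpolation; compare [12]. The derivative in $s$ of $\mathbb E\Phi(\mathbf X\cos s+\mathbf X'\sin s,\mathbf Y)$ is

$$-\sin s\,\mathbb E\langle\mathbf X,\nabla_1\Phi\rangle+\cos s\,\mathbb E\langle\mathbf X',\nabla_1\Phi\rangle.$$

Taylor's formula gives $\mathbb E[\xi_kf(\xi_k)]=\mathbb E\xi_k^2\,\mathbb Ef'(\xi_k)+\mathcal O(\|f''\|_\infty)$. Applying this to each $k$,

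$$\mathbb E\langle\mathbf X,\nabla_1\Phi\rangle=\cos s\,\langle\mathbb E\mathbf{XX}^T,\mathbb E\nabla_{11}\Phi\rangle+\langle\mathbb E\mathbf{XY}^T,\mathbb E\nabla_{12}\Phi\rangle+\mathcal O\Big(\Gamma\sum_k\|\mathbf a_k\|(\|\mathbf a_k\|+\|\mathbf b_k\|)^2\Big).$$

Gaussian integration by parts gives $\mathbb E\langle\mathbf X',\nabla_1\Phi\rangle=\sin s\,\langle\mathbb E\mathbf{XX}^T,\mathbb E\nabla_{11}\Phi\rangle$. The terms containing $\nabla_{11}\Phi$ cancel. Integrating over $[0,\pi/2]$ proves the claim. □

*Proof of Lemma 1.* With probability tending to one, the singular values of $\mathbf G$ lie within $1+o(1)$ of $\sqrt R$ [11]. Hence $\|\mathbf W_0\|\le2+o(1)$. Since $m\to\infty$ and $m/p\to0$, the spectral distribution of $\mathbf W_0$ converges in probability to the semicircle law on $[-2,2]$ [10].

Let $\mathbf P_k=\mathbf G_\gamma^T\mathbf W_0^k\mathbf G_\gamma$. Since $\mathbf G_\gamma\mathbf G_\gamma^T=R(\mathbf I+\omega\mathbf W_0)$, we have $\|\mathbf P_k\|\le2R\,3^k$, and

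$$\mathsf m_k:=p^{-1}\operatorname{tr}\mathbf P_k=m^{-1}\operatorname{tr}\big(\mathbf W_0^k(\mathbf I+\omega\mathbf W_0)\big)$$

converges in probability to the $k$-th semicircle moment. A diagonal choice of events makes this convergence uniform for each fixed $k$. Also, $\operatorname{tr}\mathbf W_0$ has mean zero and variance two, so $|\mathsf m_0-1|\le m^{-1/2}$ with probability tending to one.

Replacing $\mathbf G$ by $\mathbf{GO}$, with $\mathbf O$ an independent Haar orthogonal matrix, preserves its law and conjugates each $\mathbf P_k$ by $\mathbf O$. For a fixed symmetric $\mathbf P$, concentration on the sphere and polarization give

$$\mathbb P\Big\{\big|(\mathbf O^T\mathbf P\mathbf O)_{ij}-\mathbb 1\{i=j\}\,p^{-1}\operatorname{tr}\mathbf P\big|>s\|\mathbf P\|\Big\}\le Ce^{-cps^2}.$$

Take $s=(k+1)m^{-2/5}$ and a union bound over $i,j,k$. With probability tending to one, all entries of $\mathbf P_k-\mathsf m_k\mathbf I$ are at most $(k+1)3^km^{-2/5+o(1)}$ in magnitude, for all $k$.

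The case $k=0$ shows that $\|\mathbf D-\mathbf G_\gamma\|$ and $\|\mathbf W-\mathbf W_0\|$ are at most $m^{-2/5+o(1)}$. Hence $\|\mathbf W\|\le3$. Passing from $\mathbf P_k$ to $\mathbf D^T\mathbf W^k\mathbf D$ changes each entry by at most $(k+1)3^km^{-2/5+o(1)}$. This gives (8). □

*Proof of Lemma 2.* Let $\mathbf X_i=(\langle\mathbf u_i,\mathbf y^{(i)}\rangle,\langle\mathbf v_i,\mathbf y^{(i)}\rangle)$, so that

$$r_i=a\theta_i\xi_i+X_{i,1}+M_i,\qquad\langle\mathbf v_i,\mathbf y\rangle=a\langle\mathbf v_i,\mathbf d_i\rangle\xi_i+X_{i,2}.$$

Let $\xi_i'$ be a copy of $\xi_i$, and let $\mathbf X_i'$ be centered Gaussian with the covariance of $\mathbf X_i$. Take them independent of each other and of $\boldsymbol\xi$. A prime on any other quantity means that $(\xi_i,\mathbf X_i)$ is replaced by $(\xi_i',\mathbf X_i')$ while $M_i$ is kept. Write $\mathbb E'$ for expectation over the primed variables. By (11) and Gaussian regression,

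$$\begin{aligned}\mathbb E'\mathbb 1\{r_i'>t\}&=N_{b_i}(s_i(t)),\qquad\mathbb E'[\xi_i'\mathbb 1\{r_i'>t\}]=A_{b_i}(s_i(t)),\\\mathbb E'[X_{i,2}'\mathbb 1\{r_i'>t\}]&=\sigma_i^{-1}\langle\mathbf v_i,\mathbf u_i\rangle_iB_{b_i}(s_i(t)).\end{aligned}\tag{25}$$

Also $\langle\mathbf v_i,\mathbf u_i\rangle_i=\langle\mathbf v_i,\boldsymbol\psi_i\rangle_i$. We must therefore compare the averages of $H_i\mathbb 1\{r_i>t\}$ and $\mathbb E'[H_i'\mathbb 1\{r_i'>t\}]$, for $H_i=1$ and for $H_i=\langle\mathbf v_i,\mathbf y\rangle$. The variables $H_i,H_i',r_i,r_i'$ all have bounded second moments.

*Smoothing.* Put $\tau=m^{-1/100}$. The positive and negative parts of $H_i$ are handled in the same way, so consider the positive part. Mollifying $\min(x_+,1/\tau)$ at scale $\tau$ gives a function $\chi\ge0$ with $|\chi(x)-x_+|\le\tau(1+x^2)$. Replacing $(H_i)_+$ by $\chi(H_i)$, and likewise for $H_i'$, costs $\mathcal O(\tau)$ in the expected supremum. By the Cauchy–Schwarz and Chebyshev inequalities, so does restricting to $|t|\le1/\tau$.

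Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\phi_t(r)=\phi((r-t)/\tau)$. For $t\in[t_0,t_0+\tau]$,

$$\phi_{t_0+\tau}(r)\le\mathbb 1\{r>t\}\le\phi_{t_0-\tau}(r).$$

Given $\boldsymbol\xi$, the variable $r_i'$ has bounded density. By Cauchy–Schwarz, the $\mathbb E'$-expectations of these two bounds, weighted by $\chi(H_i')$, differ by $\mathcal O(\sqrt\tau)$.

It thus suffices to treat $\mathcal O(\tau^{-2})$ deterministic values of $t$. For each of them, let

$$\Phi_i=\chi(H_i)\phi_t(r_i)-\mathbb E'[\chi(H_i')\phi_t(r_i')].$$

This is a function of $(\xi_i,\mathbf X_i,M_i)$. It and its derivatives up to order three in $(\mathbf X_i,M_i)$ are $\mathcal O(\tau^{-4})$. We will show that

$$\mathbb E\Big|\frac1p\sum_{i\in\mathcal J}\Phi_i\Big|\le\tau^{-4}m^{-1/7}.\tag{26}$$

The total error is then $\mathcal O(\sqrt\tau+\tau^{-6}m^{-1/7})$, which is negligible.

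*Independent coefficients.* Draw a uniform ordering of $[p]$ and independent signs. Let $\boldsymbol\xi$ use the first $S$ positions. Let $\tilde{\boldsymbol\xi}$ use the first $\tilde S$, where $\tilde S$ is an independent $\mathrm{Binomial}(p,\rho)$ variable. Then $\tilde{\boldsymbol\xi}$ has independent entries, with the same marginals and covariance as $\boldsymbol\xi$.

The differences $\xi_j-\tilde\xi_j$ are uncorrelated, with second moment $\mathbb E|S-\tilde S|/p\le\rho/\sqrt S$. So $\mathbf X_i$ and $M_i$ change by $\mathcal O(S^{-1/4})$ in $L^2$, and $\xi_i$ changes with probability at most $S^{-1/2}$. The resulting change in $\Phi_i$ is $\mathcal O(\tau^{-4}S^{-1/4})$ in $L^1$. We may therefore assume that the $\xi_j$ are independent.

*Pair correlations.* For $i\ne j$, let $\epsilon_{ij}$ be the maximum of $|\langle\mathbf f,\mathbf f'\rangle|$ and $|\langle\mathbf f,\mathbf\Sigma\mathbf f'\rangle|$ over

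$$\mathbf f\in\{\mathbf d_i,\mathbf u_i,\mathbf v_i\},\qquad\mathbf f'\in\{\mathbf d_j,\mathbf u_j,\mathbf v_j,\mathbf w_j\}.$$

The vectors $\mathbf f$ are $i$-regular and the vectors $\mathbf f'$ are bounded. Hence (9) gives $\sum_i\epsilon_{ij}^2=\mathcal O(R)$, and so $p^{-1}\sum_i\epsilon_{ij}=\mathcal O(m^{-1/2})$.

In $\mathbb E[\Phi_i\Phi_j]$, delete the term containing $\xi_i$ from $(\mathbf X_j,M_j)$, and the term containing $\xi_j$ from $\mathbf X_i$. This costs $\mathcal O(\tau^{-8}a\epsilon_{ij})$.

Condition on $\xi_i,\xi_j$ and apply Lemma 5 to the sums over $k\notin\{i,j\}$. Take $\mathbf X$ from $\mathbf X_i$ and $\mathbf Y$ from $(M_i,\mathbf X_j,M_j)$. Their cross-covariance is $\mathcal O(\epsilon_{ij})$; for $M_i$, this uses $\langle\mathbf u_i,\mathbf w_i\rangle_i=\langle\mathbf v_i,\mathbf w_i\rangle_i=0$. By (9), $\max_k\|\mathbf a_k\|=\mathcal O(am^{-1/3})$. The sum of squares in Lemma 5 is $\mathcal O(a^2R)$.

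After this replacement, add an independent Gaussian vector of $L^2$ norm $\mathcal O(\epsilon_{ij})$ to restore the covariance of $\mathbf X_i$. The first two arguments of $\Phi_i$ now have the law of $(\xi_i',\mathbf X_i')$. They are independent of all the other arguments of both factors, so the product has mean zero. Consequently,

$$|\mathbb E[\Phi_i\Phi_j]|\le\tau^{-8}m^{o(1)}\big(\epsilon_{ij}+m^{-1/3}\big).$$

The diagonal terms contribute $\mathcal O(\tau^{-8}/p)$ to the second moment of the average. That second moment is therefore at most $\tau^{-8}m^{-1/3+o(1)}$, which proves (26). □

*Proof of Lemma 3.* Fix a unit vector $\mathbf v$. Let $\mathbf v_i$ be its projection onto the line through $\mathbf u_i$ in $\langle\cdot,\cdot\rangle_i$, and put $V=\langle\mathbf v-\mathbf v_i,\mathbf y^{(i)}\rangle$. Use the notation of the preceding proof, keeping $V$ unprimed, with the weight

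$$H=\mathbb 1\{\xi_i=x\}\qquad\text{or}\qquad H=\langle\mathbf v,\mathbf y\rangle=a\langle\mathbf v,\mathbf d_i\rangle\xi_i+X_{i,2}+V.$$

Smooth at the single value $t$ and pass to independent coefficients, as above. The vector $\mathbf X_i$ is uncorrelated with $(M_i,V)$. Lemma 5, applied conditionally on $\xi_i$, therefore gives

$$\mathbb E[H\mathbb 1\{r_i>t\}]\approx\mathbb E[H'\mathbb 1\{r_i'>t\}].$$

The first weight yields (14), since $\mathbb P\{\xi_i=x\}\ge R^{-2}$. For the second, (25) shows that the right side equals

$$\mathbb E\Big[a\langle\mathbf v,\mathbf d_i\rangle A_{b_i}(s_i(t))+\sigma_i^{-1}\langle\mathbf v,\mathbf u_i\rangle_iB_{b_i}(s_i(t))+VN_{b_i}(s_i(t))\Big].$$

Expand to first order in $M_i$. Using $\mathbb EM_i=\mathbb EV=0$, $\mathbb E[VM_i]=\langle\mathbf v,\mathbf w_i\rangle_i$ and $N_b'=-B_b$, we obtain

$$a\langle\mathbf v,\mathbf d_i\rangle A_{b_i}(t/\sigma_i)+\sigma_i^{-1}\langle\mathbf v,\boldsymbol\psi_i\rangle_iB_{b_i}(t/\sigma_i)+\mathcal O\big(\mathbb E[(a+|V|)M_i^2]\big).$$

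By (10), the remainder is $\mathcal O(R^3\|\mathbf w_i\|^2)$. Taking the supremum over $\mathbf v$ gives (15). □

*Proof of Lemma 4.* Put $\beta=\alpha^{-1/2}$, so that $a\sim\beta\sqrt L$. Direct substitution gives

$$x_*^2=2+(\beta-x_*)_+^2,\qquad2\ell=(\beta-x_*)_+^2-(x_*-\beta)_+^2.$$

Also, $x_*\le\beta$ exactly when $\alpha\le1/2$. We use the tail estimate $Q((x+o(1))\sqrt L)=R^{-x_+^2/2+o(1)}$.

For (i), write

$$2N_b(s)-\rho=\big[2(1-\rho)Q(s)+\rho Q(s+b)\big]-\rho Q(b-s).$$

The bracket is $R^{-x^2/2+o(1)}$, and the subtracted term is $R^{-1-(\beta-x)_+^2/2+o(1)}$. The function $x^2-2-(\beta-x)_+^2$ increases strictly on $x\ge0$ and vanishes at $x_*$. This proves the claim about the sign. At $x=x_*$, formula (11) gives

$$B_b(s)=R^{-x_*^2/2+o(1)},\qquad A_b(s)=R^{-1-(x_*-\beta)_+^2/2+o(1)},$$

whose ratio is $A_b(s)/B_b(s)=R^{\ell+o(1)}$.

For (ii), we may assume $s\ge0$ by evenness. We have $A_b(s)\le\rho e^{-(s-b)_+^2/2}$ and $B_b(s)\ge\varphi(s)/2$. Hence

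$$A_b(s)/B_b(s)\le C\rho\exp\big(\tfrac12[s^2-(s-b)_+^2]\big).$$

The right side is nondecreasing in $s$ and in $b$, so it is at most $R^{\ell+o(1)}$ for $s\le x_*\sqrt L$.

Now let $s>x_*\sqrt L$. If $\alpha>1/2$, then $A_b(s)\le\rho R^{-(x_*-\beta)^2/2+o(1)}=\rho R^{\ell+o(1)}$. If $\alpha\le1/2$, then

$$\frac{A_b(s)}{B_b(s)}\le\frac{Q(s-b)}{\varphi(s-b)}\le Ce^{(b-s)_+^2/2}\le R^{\ell+o(1)}.$$

This proves (16). □
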